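# Constant Function-Specific Mixing Times for Ising Ferromagnets at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for the Ising model are run to estimate quantities such as the energy per edge, but their general guarantees concern total variation and grow polynomially with the graph. We show that for such quantities the size of the graph is irrelevant. On every graph of maximum degree $\Delta$, at every temperature and from every initial state, a number of Swendsen–Wang steps depending only on $\Delta$ and $\epsilon$ brings the mean of every Lipschitz bond observable within $\epsilon$ of equilibrium. Corresponding bounds hold for averages of even local spin functions and for single-bond dynamics. Single-spin dynamics, whose mixing time can be exponential, also needs only a constant number of sweeps for these averages when started from all plus. The main step is a uniqueness theorem for random-cluster states on arbitrary local limits of finite graphs. It also shows that the Ising ferromagnet has no latent heat along any sequence of bounded-degree graphs, and it identifies the local limit of the model at every temperature. The constants come from compactness and are not explicit.

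## 1 Introduction

A Markov chain can estimate one expectation accurately while its distribution is still far from stationary. Rabinovich, Ramdas, Jordan and Wainwright [24] formalized this with the $f$-mixing time, showed that it controls the concentration of empirical averages, and asked how it behaves for chains from statistical physics. Their bounds on it require spectral information. They also contain a factor $\log(1/\pi_{\min})$, which for a spin system is of the order of the number of spins.

We answer this question for the zero-field Ising ferromagnet on bounded-degree graphs. For the Swendsen–Wang algorithm [27], the $f$-mixing time of the energy, and of a broad class of other macroscopic observables, is bounded uniformly over graphs and temperatures. This includes critical points and requires no correlation decay, expansion or symmetry.

Two obstructions must be excluded. At a first-order transition, phases with different energies coexist. On nonamenable graphs, a phase of negligible equilibrium probability can also trap the chain. Both occur for Potts ferromagnets with three or more colors [7]. We prove that neither occurs in the bond representation of the Ising model.

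### 1.1 Preliminaries

Fix $\Delta$. Unless stated otherwise, $G=(V,E)$ is a finite graph with $n$ vertices, $m$ edges and degrees in $\{1,\dots,\Delta\}$. For $\beta\ge0$, put
$$p=1-e^{-2\beta},\qquad x=\tanh\beta=\frac{p}{2-p}.$$
The Ising measure on $\sigma\in\{\pm1\}^V$ and the random-cluster measure on $\omega\subseteq E$ are
$$\pi(\sigma)\propto\exp\Big(\beta\sum_{ab\in E}\sigma_a\sigma_b\Big),\qquad \phi(\omega)\propto p^{|\omega|}(1-p)^{m-|\omega|}2^{k(\omega)},$$
where $k(\omega)$ counts the *clusters*, that is, the components of $(V,\omega)$.

To *color* $\omega$ is to give its clusters independent fair signs. To *percolate* $\sigma$ is to keep each edge with equal endpoint spins independently with probability $p$. These operations are the two conditional laws of a coupling of $\pi$ and $\phi$ [9]. We study three chains.

- The *Swendsen–Wang chain* colors $\omega_{t-1}$ to obtain $\sigma_t$, and percolates $\sigma_t$ to obtain $\omega_t$.
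- The *bond dynamics* has kernel $P=m^{-1}\sum_eP_e$, where $P_e$ resamples $e$ from its conditional law under $\phi$.
- The *spin dynamics* resamples each spin from its conditional law under $\pi$, at rate one in continuous time.

**Definition 1** ([24]). The $f$-mixing time $T_f(\epsilon)$ is the first time at which, from every initial state, the mean of $f$ is within $\epsilon$ of its stationary value.

**Definition 2.** A bond observable is *Lipschitz* if $|f(\omega)-f(\omega')|\le|\omega\triangle\omega'|/m$. An *even local average of range $r$* is a function $n^{-1}\sum_vf_v(\sigma)$, where $f_v$ takes values in $[0,1]$, depends on the spins within distance $r$ of $v$, and satisfies $f_v(-\sigma)=f_v(\sigma)$.

The energy per edge, $m^{-1}\sum_{ab}\sigma_a\sigma_b$, is an even local average up to an affine rescaling. We write $\|\cdot\|$ for total variation and
$$W(\nu,\nu')=\sup_{f\text{ Lipschitz}}|\nu(f)-\nu'(f)|.$$
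By duality, $W$ is the least expected fraction of disagreeing edges in a coupling.

### 1.2 Related work

Guo and Jerrum [17] proved polynomial mixing of the bond dynamics on all graphs, and deduced the same for Swendsen–Wang. Feng, Guo and Zhang [11] recently improved the polynomial for the bond dynamics. In a fixed positive field on bounded-degree graphs, near-linear running times are known [10], with constants that diverge as the field vanishes. Low-temperature convergence of spin dynamics from ordered or biased states is known for particular graphs [12, 13]. Constant observable-specific mixing times are obtained in [26] for quantum dynamics that already mix rapidly.

In equilibrium, continuity of the Ising energy is known on $\mathbb Z^d$ [1, 6], on amenable transitive graphs by Raoufi [25], and on nonamenable Cayley graphs by Hutchcroft [21]. Local limits of Ising measures were identified for sequences converging to a regular tree [23], and for other tree-like sequences under a continuity hypothesis [5]. A statement uniform over finite graphs must cover limits that are neither transitive nor trees. A statement about arbitrary initial states must also exclude metastable states.

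Our use of entropy dissipation goes back to Holley [20]; see also [22]. Wired states were introduced on trees by Häggström [18]. We use the even-subgraph coupling [16], its infinite-volume version [4], and the switching lemma [14] in its loop form. Comparing two states through the ends of a doubled current is an idea of [1, 25], and Case 2 in Section 4.7 is closest to Raoufi's argument. Lemma 1 is in the spirit of [2], and Lemma 6 adapts the method of [8].

### 1.3 Organization of the paper

Section 2 states the dynamical results, and Section 3 gives their equilibrium consequences. Section 4 contains the proofs, with one auxiliary lemma deferred to the appendix.

## 2 Main results

### 2.1 Master theorem

For a law $\nu$ on bond configurations, define its *local imbalance*
$$\iota(\nu)=\frac1m\sum_e\|\nu-\nu P_e\|.$$
A law with small imbalance that is far from $\phi$ would be a metastable state. Our first result says that there is none.

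**Theorem 1.** *For all $p_0,\epsilon>0$ there is $\delta=\delta(\Delta,p_0,\epsilon)>0$ such that, for every $G$, every $p\in[p_0,1-p_0]$ and every $\nu$,*
$$\min\Big\{\iota(\nu),\ W(\nu,\phi),\ \tfrac1m\mathrm{KL}(\nu\|\phi)\Big\}\le\delta\quad\Longrightarrow\quad\max\Big\{W(\nu,\phi),\ \tfrac1m\mathrm{KL}(\nu\|\phi)\Big\}\le\epsilon .$$

### 2.2 Bounds on $f$-mixing times

**Theorem 2.** *For every $\epsilon>0$ there is $T=T(\Delta,\epsilon)$ with the following property. For every $G$, every $\beta\ge0$ and every initial state, the law $\nu_t$ of $\omega_t$ satisfies*
$$W(\nu_t,\phi)\le\epsilon$$
*for all $t\ge T$ under Swendsen–Wang, and for all $t\ge Tm$ under the bond dynamics. Moreover, there is $T'=T'(\Delta,r,\epsilon)$ such that every even local average of range $r$ has $T_f(\epsilon)\le T'$ under Swendsen–Wang.*

Thus both chains produce, after a constant number of passes over the graph, a configuration that can be coupled with an exact sample so that an expected fraction at most $\epsilon$ of the edges disagree.

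The spin dynamics has exponential mixing time on expanders at low temperature. An ordered start nevertheless suffices for even local averages on every graph.

**Theorem 3.** *For all $\beta,\epsilon>0$ and $r$ there is $T=T(\Delta,\beta,r,\epsilon)$ such that, on every $G$, the spin dynamics started from all plus satisfies $|\mathbb Ef(\sigma_t)-\pi(f)|\le\epsilon$ for all $t\ge T$ and all even local averages $f$ of range $r$.*

### 2.3 Concentration bounds

Inserting Theorem 2 into the Hoeffding bound of [24, Theorem 1] gives a sample size that depends on neither the graph nor the temperature.

**Corollary 1.** *Let $f$ be an even local average of range $r$, let $T=T'(\Delta,r,\epsilon/2)$, and let $N$ be a multiple of $T$. From any initial state, the Swendsen–Wang chain satisfies*
$$\mathbb P\Big(\Big|\frac1N\sum_{t=T+1}^{T+N}f(\sigma_t)-\pi(f)\Big|\ge\epsilon\Big)\le2\exp\Big(-\frac{\epsilon^2N}{8T}\Big).$$

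### 2.4 Example: a function that mixes more slowly

Some restriction on $f$ is necessary. Take a path with $\beta=n$, and start Swendsen–Wang from alternating spins. After $t\ge1$ steps the edges disagree independently, each with probability $2^{-t}+O(e^{-2n})$. The squared magnetization $(n^{-1}\sum_v\sigma_v)^2$ therefore has mean $o(1)$ while $2^t=o(n)$, although its stationary mean is $1-o(1)$. This function is even but not local.

## 3 Applications to equilibrium

**Corollary 2.**

(a) *For $p\in[p_0,1-p_0]$ and Lipschitz $f$, we have $\phi(|f-\phi(f)|>\epsilon)\le2e^{-\delta m}$, with $\delta$ as in Theorem 1.*

(b) *The functions $\beta\mapsto m^{-1}\sum_{ab}\pi(\sigma_a\sigma_b)$ are equicontinuous over all $G$.*

(c) *If $G_k$ converges locally to a random rooted graph, then at every $\beta$ the Ising measures converge locally to the equal mixture of the plus and minus states of that graph.*

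Part (b) excludes latent heat along every bounded-degree graph sequence. For bounded degrees, part (c) removes both the tree assumption and the continuity hypothesis from the corresponding theorem of [5].

## 4 Proofs of main results

Constants $C$ depend only on $\Delta$ and $p_0$ unless indicated otherwise.

### 4.1 Standard facts and local limits

Here $G$ may be infinite. For a finite edge set $\Lambda$, let $\partial\Lambda$ consist of its vertices that meet an edge outside $\Lambda$. Let $\phi^0_\Lambda$ be the random-cluster measure on $\Lambda$, and let $\phi^1_\Lambda$ be the measure with $\partial\Lambda$ identified to a point. A law has *finite energy* if its single-edge conditional probabilities are bounded away from $0$ and $1$. We use the following facts; see [15, 19] for (F1) and (F2).

**(F1)** Random-cluster measures satisfy FKG and increase stochastically with $p$ and under identification of vertices. The limits $\phi^0\preceq\phi^1$ as $\Lambda\uparrow E$ exist, have finite energy and are tail trivial. In $p$, the first is left-continuous and the second right-continuous. They coincide if $\phi^1$ has no infinite cluster.

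**(F2)** Let $\langle\cdot\rangle^0$ and $\langle\cdot\rangle^1$ be the free and plus Ising states. For finite $A$,
$$\langle\sigma_A\rangle^0=\phi^0(\text{every cluster meets }A\text{ evenly})\le\langle\sigma_A\rangle^1.$$
The plus state is tail trivial. Percolating it gives $\phi^1$, with every infinite cluster plus, and $\langle\sigma_v\rangle^1=\phi^1(v\leftrightarrow\infty)$.

**(F3)** An edge set is *even* if all its degrees are even. On a finite multigraph, a uniform even subset $\ell$ of $\omega\sim\phi$ follows the *loop model*, whose weights are $x^{|\ell|}$. Given $\ell$, the other edges belong to $\omega$ independently with probability $x$ [16].

**(F4)** If $\rho$ is a product law on $k$ coordinates and changing one coordinate changes $F$ by at most $c$, then $|\nu(F)-\rho(F)|\le c\sqrt{k\,\mathrm{KL}(\nu\|\rho)/2}$.

Now let $G_k$ be finite graphs, each carrying countably many laws on edge sets. Choose a uniform root $o$ and independent uniform vertex labels in $\{0,1\}^{\mathbb N}$. Along a subsequence, the labeled balls around $o$ converge in distribution, together with the marginals of the laws on those balls. We call the result a *local limit*. It is a random connected rooted graph with distinct labels, carrying limiting laws.

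A *rule* is a measurable function of the labeled graph and of configurations on it that does not refer to the root. It is *local* if it inspects only a ball of fixed radius and finitely many label digits. The *density* of an edge set $S$ is $\frac12\mathbb E\#\{e\in S:e\ni o\}$. Every edge set given by a rule can be approximated in density by local rules.

Local limits satisfy the mass transport principle [3]: $\mathbb E\sum_vg(o,v)=\mathbb E\sum_vg(v,o)$ for every root-independent $g\ge0$. In particular, if each vertex sends bounded mass, then none receives infinite mass. Also, a property that holds almost surely at the root holds almost surely at every vertex.

Let $Q$ be the lazy walk that moves to each neighbor with probability $1/(2\Delta)$. Uniformly over infinite graphs,
$$\max_{u,v}Q^j(u,v)\to0,\qquad \max_u\|Q^{j+1}(u,\cdot)-Q^j(u,\cdot)\|\to0. \tag{1}$$
Acting on the root, $Q$ preserves the law and is a positive semidefinite contraction of $L^2$. Hence $Q^jF$ converges in $L^2$ to the conditional expectation of $F$ given the root-independent events.

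### 4.2 Proof of Theorem 1

For $L\le\infty$, let $p_e^L(\omega)=p$ if the endpoints of $e$ are connected in $\omega\setminus e$, or if both lie in clusters of $\omega\setminus e$ with at least $L$ vertices. Otherwise let $p^L_e(\omega)=x$. This function is increasing in $\omega$, and it is local when $L<\infty$. On a finite graph, $p_e^\infty$ is the probability with which $P_e$ opens $e$.

Call $\nu$ a *wired state* if $\nu(e\in\omega\mid\omega\setminus e)=p_e^\infty(\omega)$ for every $e$. The following result is the core of the paper.

**Proposition 1.** *Let $0<p<1$. If a law carried by a local limit is almost surely a wired state, then it is almost surely $\phi^1$.*

Let $\mathsf S_e^L$ be the event that the endpoints of $e$ lie in distinct clusters of $\omega\setminus e$, each with at least $L$ vertices.

**Lemma 1.** *If $(G_k,\nu_k)$ has a local limit with finite energy, then*
$$\lim_{L\to\infty}\limsup_k\frac1{n_k}\sum_e\nu_k(e\in\omega,\ \mathsf S_e^L)=0.$$

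Lemma 1 is proved in Section 4.6 and Proposition 1 in Section 4.7.

**Lemma 2.** *If $p_k\to p\in(0,1)$ and $\iota(\nu_k)\to0$, then every local limit of $\nu_k$ is almost surely a wired state.*

*Proof.* We have $\|\nu-\nu P_e\|=\mathbb E_\nu|\nu(e\in\omega\mid\omega\setminus e)-p^\infty_e|$. Since $p_e^\infty\in[x,p]$, the limit has finite energy. Also
$$x\,\nu(\mathsf S^L_e)\le\nu(e\in\omega,\mathsf S^L_e)+\|\nu-\nu P_e\|.$$
On a finite graph, $p_e^L=p_e^\infty$ off $\mathsf S_e^L$. So every $|F|\le1$ that does not depend on $e$ satisfies
$$\big|\nu\big[F\cdot(1_{e\in\omega}-p^L_e)\big]\big|\le\|\nu-\nu P_e\|+\nu(\mathsf S_e^L).$$
Take the supremum over $F$ supported in a ball of fixed radius, and average over $e$. Let $k\to\infty$ and then $L\to\infty$. The right side vanishes by Lemma 1, and $p_e^L\to p_e^\infty$ pointwise. ∎

**Step 1: small $\iota$ implies small $W$.** Otherwise there are $G_k$, $p_k\to p$ and $\nu_k$ with $\iota(\nu_k)\to0$ and $W(\nu_k,\phi_k)$ bounded below. Pass to a local limit. By Lemma 2 and Proposition 1, both $\nu_k$ and $\phi_k$ converge to $\phi^1$. Given $\epsilon'>0$, there is therefore a radius $R$ such that
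$$\limsup_k\frac1{m_k}\sum_e\big[\phi^1_{B(e,R)}(e\in\omega)-\nu_k(e\in\omega)\big]\le\epsilon', \tag{2}$$
and likewise for $\phi_k$.

Choose $L$ larger than the number of vertices in any ball $B(e,R)$. Let $\mathcal K_s=e^{s\mathcal L}$ be the dynamics that resamples each edge at rate one with probability $p_e^L$. It is monotone. On $B(e,R)$ it is dominated by the heat-bath dynamics of $\phi^1_{B(e,R)}$, because a cluster of size $L$ must leave the ball. Hence, for some $s$ independent of $k$, its law $\kappa$ at time $s$ from $\omega=E$ satisfies
$$\kappa(e\in\omega)\le\phi^1_{B(e,R)}(e\in\omega)+\epsilon'\quad\text{for all }e. \tag{3}$$

Let $f$ be Lipschitz and put $F=f+|\omega|/m$, which is increasing. For $t\le s$, the function $\mathcal K_tF$ is increasing. By path coupling and locality, one edge changes it by at most $C_{L,s}/m$. Since $p^L_e\ge p_e^\infty$,
$$\nu(\mathcal L\mathcal K_tF)\ge\sum_e\nu\big((P_e-I)\mathcal K_tF\big)\ge-C_{L,s}\,\iota(\nu).$$
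Integrating gives $\nu(F)\le\nu(\mathcal K_sF)+sC_{L,s}\iota(\nu)\le\kappa(F)+sC_{L,s}\iota(\nu)$. Thus
$$W(\nu,\kappa)\le\frac{\kappa(|\omega|)-\nu(|\omega|)}m+sC_{L,s}\,\iota(\nu).$$
Apply this to $\nu_k$ and to $\phi_k$. By (2) and (3), $\limsup_kW(\nu_k,\phi_k)\le4\epsilon'$, a contradiction for small $\epsilon'$.

**Step 2: small $W$ implies small KL.** Write $H$ for Shannon entropy. Then
$$\mathrm{KL}(\nu\|\phi)=H(\phi)-H(\nu)+\phi(\log\phi)-\nu(\log\phi).$$
One edge changes $\log\phi$ by at most $C$. If $W(\nu,\phi)=w\le1/2$, Fano's inequality bounds the right side by $m(h(w)+Cw)$, where $h$ is binary entropy.

**Step 3: small KL implies small $W$.** The chain rule gives $\mathrm{KL}(\nu\|\phi)-\mathrm{KL}(\nu P_e\|\phi)=\mathrm{KL}(\nu\|\nu P_e)$. By convexity and Pinsker's inequality,
$$\mathrm{KL}(\nu P\|\phi)\le\mathrm{KL}(\nu\|\phi)-2\iota(\nu)^2. \tag{4}$$
Also $W(\nu,\nu P)\le\iota(\nu)/m$. If $\mathrm{KL}(\nu\|\phi)\le\delta^2m$, then $\sum_{t<m}\iota(\nu P^t)^2\le\delta^2m$. So some $t<m$ has $\iota(\nu P^t)\le\delta$, and $W(\nu,\nu P^t)\le\delta$ by Cauchy–Schwarz. Now apply Step 1 to $\nu P^t$. The three steps prove the theorem. ∎

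### 4.3 Proof of Theorem 2

Call a cluster *large* if it has at least $L$ vertices. Let $J(\sigma,\omega)$ count the edges whose endpoints have opposite spins and both lie in large clusters.

**Lemma 3.** *There is a function $\eta(L)\to0$, depending only on $\Delta$ and $p_0$, with the following property. Let $p\in[p_0,1-p_0]$, let $\sigma$ have any law $\rho$, and let its percolation $\omega$ have law $\nu$. Put $\alpha=\mathrm{KL}(\rho\|\pi)-\mathrm{KL}(\nu\|\phi)$, and let $M$ be the expected number of edges joining distinct large clusters. Then*
$$M\le\mathbb EJ(\sigma,\omega)+\eta(L)m,\qquad m\,\iota(\nu)\le M+CL\sqrt{m\alpha}.$$

*Proof.* In independent percolation, $\mathsf S_e^L$ is independent of the state of $e$. Lemma 1 and compactness thus show that $\sum_e\mathbb P(\mathsf S_e^L)\le\eta(L)m$ uniformly over graphs, with $\eta(L)\to0$. Applying this to the graph of agreeing edges gives the first bound.

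For $e=ab\notin\psi$, we have $\nu(\psi\cup e)=\frac p{1-p}\nu(\psi)\,\mathbb P(\sigma_a=\sigma_b\mid\omega=\psi)$. Since $(1-x)p/(1-p)=2x$, it follows that
$$\|\nu-\nu P_e\|=x\,\mathbb E\big[\,|\mathbb E(\sigma_a\sigma_b\mid\omega)|\,;\ a\not\leftrightarrow b\,\big].$$
Edges between large clusters contribute at most $M$.

Given $\omega$, write the contribution of the other edges as the conditional mean of $\sum\pm\sigma_a\sigma_b$, with suitable signs. Under fair coloring, this sum has mean zero given the colors of the large clusters. Flipping a small cluster changes it by at most $2\Delta L$. By the chain rule, $\alpha$ is the expected divergence of the law of $\sigma$ given $\omega$ from fair coloring. The second bound follows from (F4), applied conditionally, and Jensen's inequality. ∎

Suppose first that $p\in[p_0,1-p_0]$. The divergence $\mathrm{KL}(\nu_t\|\phi)$ is nonincreasing and initially at most $Cm$. By two applications of Theorem 1, it suffices to find one time, within the stated bounds, at which $\iota(\nu_t)$ is small. For the bond dynamics this follows from (4).

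For Swendsen–Wang, let $\rho_t$ be the law of $\sigma_t$, and let $\alpha_t,M_t$ be as in Lemma 3. Put
$$\alpha'_t=\mathrm{KL}(\nu_{t-1}\|\phi)-\mathrm{KL}(\rho_t\|\pi).$$
This is the expected divergence of the law of $\omega_{t-1}$ given $\sigma_t$ from the product law of $\omega_t$ given $\sigma_t$. The sum $\sum_t(\alpha_t+\alpha_t')$ telescopes and is at most $Cm$.

Fair coloring gives $\mathbb EJ(\sigma_t,\omega_{t-1})=M_{t-1}/2$. One edge changes $J$ by at most $2\Delta L$, so (F4) and Lemma 3 yield
$$M_t\le\tfrac12M_{t-1}+\eta(L)m+CL\sqrt{m\alpha'_t}.$$
Summing over $t$ and using Lemma 3 again,
$$\frac1T\sum_{t=1}^T\iota(\nu_t)\le2\eta(L)+\frac{CL}{\sqrt T}.$$
Choose $L$ and then $T$ large.

For the extreme temperatures, take $p_0$ small in terms of $\epsilon$. In the bond dynamics, an edge that has been updated is open with probability in $[x,p]$. In Swendsen–Wang,
$$\mathbb P(e\in\omega_t)\le p,\qquad\mathbb P(e\notin\omega_t)\le1-p+\tfrac12\mathbb P(e\notin\omega_{t-1}).$$
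After boundedly many passes, $\nu_t$ and $\phi$ are therefore both within $O(p_0)$ of the empty configuration if $p<p_0$, and of the full configuration if $p>1-p_0$.

Finally, an even function on a ball is a multilinear polynomial in the indicators $1\{\sigma_a=\sigma_b\}$ along a spanning tree. Replacing each indicator by $1\{ab\in\omega\}/p$ turns an even local average $f$ into a function $\hat f$ with
$$\mathbb E[\hat f(\omega)\mid\sigma]=f(\sigma). \tag{5}$$
For $p\ge p_0$, this is a Lipschitz function times a constant depending on $\Delta,r,p_0$, so the bound on $W$ applies. For $p<p_0$, the colors in a ball are independent and fair unless an open edge touches it. Both means of $f$ are then within $C_{\Delta,r}\,p_0$ of its mean under uniform spins. ∎

### 4.4 Proof of Theorem 3

Let $\rho_s$ be the law at time $s$, and define $\nu_s,\alpha_s$ by percolating it as in Lemma 3. By Theorem 1 and (5), it suffices to prove that $\mathrm{KL}(\rho_s\|\pi)/m\to0$ uniformly in $G$. This divergence is nonincreasing and equals $\mathrm{KL}(\nu_s\|\phi)+\alpha_s$. By Theorem 1 and compactness, it is therefore enough to show that, along each locally convergent sequence $G_k$,
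$$\lim_{S\to\infty}\limsup_k\frac1S\int_0^S\Big(\iota(\nu_s)+\frac{\alpha_s}{m}\Big)ds=0. \tag{6}$$

Let $P_v$ and $P_B$ resample a spin and a ball, and put $j_s=n^{-1}\sum_v\|\rho_s-\rho_sP_v\|$. The argument for (4) gives $\int_0^\infty j_s^2\,ds\le C$. Single-spin updates in a ball $B$ of radius $K$ converge geometrically to $P_B$, so
$$\|\rho-\rho P_B\|\le C_K\sum_{v\in B}\|\rho-\rho P_v\|.$$

If $\sigma\sim\rho P_{B(v,K)}$, the law of $(\sigma,\omega)$ is invariant under flipping the cluster of $v$ whenever it has fewer than $K$ vertices. By tensorization, $\alpha_s$ is at most the expected sum, over clusters, of the divergence from a fair sign of the cluster's color given $\omega$ and the other colors. Each such divergence is at most the absolute conditional mean of the color. Hence $\alpha_s\le n/K+C_Knj_s$ for every $K$. The time average of $\alpha_s/m$ thus tends to zero uniformly in $G$.

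For fixed $s$, the dynamics converges locally to the plus-started dynamics on the limit graph. By monotonicity, the latter converges to the plus state as $s\to\infty$. In that state, the density of edges counted by $J$ tends to zero as $L\to\infty$, by (F2). Lemma 3 now gives (6). ∎

### 4.5 Proof of Corollary 2

For (a), apply Theorem 1 to $\phi$ conditioned on either tail event. For (b), the measure at parameter $p'$ has imbalance at most $2|p-p'|$ at parameter $p$, and $\phi(ab\in\omega)=p(1+\pi(\sigma_a\sigma_b))/2$. Theorem 1 covers compact ranges of $p$, and $x\le\pi(\sigma_a\sigma_b)\le\min(1,\Delta p)$ covers the ends. For (c), Lemma 2, Proposition 1, (F2) and (5) identify the even local correlations. The odd ones vanish by symmetry. ∎

### 4.6 Proof of Lemma 1

A *long bridge* of an edge set $\Omega$ is a bridge whose two sides are infinite. Deleting all long bridges leaves *pieces*, which the long bridges join into a forest. A finite piece cannot meet exactly one long bridge. Call it a *bead* if it meets exactly two.

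A *strand* is a maximal path of long bridges joined through beads. A cluster with a two-way infinite strand is a *necklace*. A set $S\subseteq\Omega$ is *removable* if every endpoint of $S$ lies in an infinite cluster of $\Omega\setminus S$.

**Lemma 4.** *Let $\Omega$ be a random edge set on a local limit, jointly satisfying mass transport. Suppose that inserting finitely many edges preserves almost sure properties. Then, almost surely:*

(a) *a necklace is the only infinite cluster;*

(b) *the long bridges outside necklaces are partitioned into countably many removable sets, each given by a rule;*

(c) *if $\Omega$ has finite energy, there is no necklace.*

*Proof.* No strand is one-way infinite, since its edges could all send mass to its first edge. Joining a necklace to another infinite cluster by a shortest path would create such a strand. This proves (a).

Outside necklaces, all strands are finite. Say that two long bridges *conflict* if their strands coincide or meet a common finite piece. Each edge has finitely many conflicts. Color it by the shortest prefix of its endpoint labels that distinguishes it from those edges, and let $S$ be a color class.

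From $e\in S$, follow its strand in either direction. If it ends at a finite piece, that piece meets at least three strands, and at most one of them meets $S$. We can therefore continue along a new strand that avoids $S$. Repeating this, we reach an infinite piece or continue forever. This proves (b).

For (c), let $I$ indicate that there is exactly one infinite cluster. Choose local functions $0\le F_j\le1$ with $\mathbb E|F_j-I|\le2^{-j}$. Since $I$ does not depend on the root, $Q^{k_j}F_j\to I$ almost surely for any choice of $k_j$. By (1), we can choose $k_j$ so large that changing one edge of an infinite graph does not affect this limit. Finite energy then gives $I(\Omega\setminus e)=I(\Omega)$ for all $e$. By (a), a long bridge of a necklace would violate this. ∎

For $S\subseteq\Omega$, let $S^{[L]}$ consist of the edges of $S$ whose endpoints both lie in clusters of $\Omega\setminus S$ with at least $L$ vertices. A finite graph has at most $n/L$ such clusters. Taking a spanning forest on them shows:

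> **(∗)** All but at most $n/L$ edges of $S^{[L]}$ can be deleted simultaneously from $\Omega$ without splitting a cluster.

We now prove Lemma 1. Let $B^L$ consist of the $e\in\omega$ whose endpoints, in $\omega\setminus e$, lie in clusters of size at least $L$ and are joined by no path of length at most $L$. This is a local rule, and $B^L$ decreases to the set of long bridges.

Fix $\epsilon>0$. By Lemma 4, there are removable sets $S_1,\dots,S_h$ in the limit that cover all but density $\epsilon$ of $B^L$ for all large $L$. Fix such an $L>h/\epsilon$. Since $S_i^{[L]}=S_i$, there are local approximations $\tilde S_i\subseteq\omega$ such that the sets $\tilde S_i^{[L]}$ cover all but density $2\epsilon$ of $B^L$.

On $G_k$, each $\tilde S_i^{[L]}$ contains at most $n_k/L$ bridges, by (∗). Every edge counted in Lemma 1 is a bridge in $B^L$. Their limiting density is therefore at most $3\epsilon$. ∎

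### 4.7 Proof of Proposition 1

We may assume that $G$ is infinite. Let $\nu$ be the wired state. Given $\omega\setminus\Lambda$, let $\zeta$ identify vertices of $\Lambda$ that are connected in $\omega\setminus\Lambda$, and also all those in its infinite clusters. The single-edge conditionals imply that $\omega\cap\Lambda$ then follows the random-cluster measure on $\Lambda/\zeta$. In particular, $\phi^0\preceq\nu\preceq\phi^1$.

#### 4.7.1 Loops and switching

Let $A=\emptyset$ or $A=\{u,v\}$. Give weight $x^{|\ell|}$ to each $\ell\subseteq\Lambda$ whose set of odd vertices is $A$, and normalize by the total weight for $A=\emptyset$. Let $\lambda_A^0$ be the limit as $\Lambda\uparrow E$, and let $\lambda_A^1$ be the limit with $\partial\Lambda$ identified. These limits exist because, by the high-temperature expansion, finite sets $F$ satisfy
$$\lambda^i_A(\ell\cap F=\emptyset)=\Big\langle\sigma_A\prod_{ab\in F}(1+x\sigma_a\sigma_b)^{-1}\Big\rangle^i. \tag{7}$$
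Write $\lambda^i=\lambda^i_\emptyset$. By (F3), $\phi^i(\omega\cap F=\emptyset)=(1-x)^{|F|}\lambda^i(\ell\cap F=\emptyset)$, so each of these two laws determines the other continuously.

Given two loop configurations $\ell,\ell'$, let $\xi$ be an independent percolation of density $x^2$, and put
$$\Omega=\ell\cup\ell'\cup\xi,\qquad D=\ell\triangle\ell',\qquad s_e=1_{e\in\ell'}-1_{e\in\ell}.$$
In finite volume, the weight of $(\ell,\ell',\Omega)$ is
$$x^{2|\Omega|-|D|}(1-x^2)^{|\Lambda\setminus\Omega|}. \tag{8}$$
It is unchanged by *switching* along $\gamma\subseteq\Omega$, which replaces $(\ell,\ell')$ by $(\ell\triangle\gamma,\ell'\triangle\gamma)$.

Let $\mathbb P_A$ be the measure with $(\ell,\ell')\sim\lambda_A^0\otimes\lambda^1_A$, and put $\mathbb P=\mathbb P_\emptyset$. Switching along a finite $\gamma$ passes to these limits, and $\gamma$ may be chosen as a function of $\Omega$.

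Suppose that $\lambda^0$ has only finite clusters. So does $\lambda^0_{uv}$, since it is equivalent to the image of $\lambda^0$ under toggling a fixed path. Under $\mathbb P_{uv}$, parity then forces $u\leftrightarrow v$ in $\ell$. Hence switching along a path identifies $\mathbb P_{uv}$ with the restriction of $\mathbb P$ to $\{u\leftrightarrow v\text{ in }\Omega\}$, and
$$\mathbb P(u\leftrightarrow v)=c(u,v):=\langle\sigma_u\sigma_v\rangle^0\langle\sigma_u\sigma_v\rangle^1. \tag{9}$$
Let $\mathsf B_e$ be the event that $e\in D$ is a bridge of $\Omega$. By parity, such an edge is a long bridge and lies in $\ell'\setminus\ell$. Switching along a cycle through $e$ reverses $s_e$, so
$$\lambda^1(e\in\ell)-\lambda^0(e\in\ell)=\mathbb Es_e=\mathbb P(\mathsf B_e). \tag{10}$$

Now sample $\omega\sim\nu$, and sample $\ell$ from Haar measure on the compact group of even subsets of $\omega$.

**Lemma 5.** *Almost surely in $G$:*

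(a) *Given $\ell$, the other edges belong to $\omega$ independently with probability $x$. Given $\omega\setminus\Lambda$, the set $\ell\cap\Lambda$ follows the loop model on $\Lambda/\zeta$.*

(b) *Suppose that, with positive probability, $\ell$ has only finite clusters. Then $\lambda^0$ has only finite clusters, and $\phi^0$-almost surely $\omega\setminus\Lambda$ has at most one infinite cluster for each finite $\Lambda$.*

*Proof.* The even subsets of $\omega\setminus e$ have index two among those of $\omega\cup e$ if $p_e^\infty=p$, and index one otherwise. Given $\omega\setminus e$ and $\ell\not\ni e$, the edge is thus open with probability $(p/2)/(1-p/2)=x$ in the first case, and $x$ in the second. The restriction of Haar measure to $\Lambda$ is uniform on the even subsets of $(\omega\cap\Lambda)/\zeta$. With (F3), this proves (a).

For finite even $\gamma$, toggling $\gamma$ in $\ell$ preserves the joint law on $\{\gamma\subseteq\omega\}$. By (a), it preserves the law of $\ell$ weighted by $x^{|\gamma\setminus\ell|}$. So the conditional laws of $\ell$ in finite sets have weights $x^{|\ell|}$. This remains true given the tail event $\mathsf{Fin}$ that all clusters of $\ell$ are finite.

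Given $\mathsf{Fin}$, reveal the clusters of $\ell$ that are not contained in a large ball. On the remaining vertices, $\ell$ is a free loop model and $\omega$ is a free random-cluster configuration. These vertex sets exhaust $G$ as the ball grows. By monotonicity, the conditional laws of $\omega$ and $\ell$ given $\mathsf{Fin}$ are $\phi^0$ and $\lambda^0$.

If $\omega$ has a long bridge, Lemma 4 gives a nonempty removable set of them, which is infinite by mass transport. Any finite subset of a removable set extends to an even set by rays avoiding it. The indicators $1_{e\in\ell}$ on this set are therefore independent and fair given $\omega$. So $\ell$ contains a long bridge, and $\mathsf{Fin}$ fails.

Consequently $\phi^0$ has no long bridge. If $\omega\setminus\Lambda$ had two infinite clusters, finitely many edge changes would create one. ∎

For almost every $G$, at least one of the following three cases applies.

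#### 4.7.2 Case 1: $\ell$ almost surely has an infinite cluster

Let $Z$ be the set of vertices in infinite clusters of $\ell$. Form $\Omega$ using an independent $\ell'\sim\lambda^1$. We claim that, almost surely, every infinite cluster of $\Omega\setminus e$ meets $Z$, for every $e$.

In each cluster of $\Omega$ that meets $Z$, let every vertex send unit mass to the nearest vertex of $Z$ in the graph metric of $\Omega$, breaking ties by labels. If a bridge of such a cluster had an infinite side missing $Z$, one vertex would receive infinite mass. An infinite cluster of $\Omega$ that misses $Z$ becomes such a side when a shortest path from it to $Z$ is inserted into $\xi$. This proves the claim.

Fix $e$. Replace $\ell'$ by a loop model $\ell'_\Lambda$ with $\partial\Lambda$ identified, and form $\Omega_\Lambda$ inside $\Lambda$. Every cycle of $\Lambda/\zeta$ is even for both boundary conditions. By Lemma 5(a) and switching,
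$$\mathbb Es_e\le\Pr\big(e\in\ell'_\Lambda,\ e\text{ lies on no cycle of }\Omega_\Lambda/\zeta\big).$$

On the last event, parity forces both endpoints of $e$ to reach $\partial\Lambda$ in $\Omega_\Lambda\setminus e$. Also by parity, every vertex of $Z$ starts an infinite path in $\ell\setminus e$. All vertices of $Z$ in $\Lambda$ are therefore connected in $(\Omega_\Lambda\setminus e)/\zeta$, so one of the two endpoint clusters misses $Z$.

In particular, within any fixed ball around $e$, the cluster of some endpoint reaches the boundary of the ball and misses $Z$. This event depends only locally on $\ell'_\Lambda$. Let $\Lambda\uparrow E$, and then let the ball grow. By the claim, its probability tends to zero.

Hence $\lambda^1(e\in\ell)\le\Pr(e\in\ell)$, and Lemma 5(a) gives $\phi^1(e\in\omega)\le\nu(e\in\omega)$. Since $\nu\preceq\phi^1$, we conclude that $\nu=\phi^1$.

#### 4.7.3 Case 2: Lemma 5(b) applies and $\phi^0$ has an infinite cluster

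We show that $\mathbb P(\mathsf B_e)=0$ for every $e$. By (10), this gives $\phi^0=\phi^1$. Write $o(1)$ for quantities that vanish uniformly as both $u$ and $v$ leave every finite set.

**Step 1: a bridge in $D$ rarely separates two distant points.** For $|A|$ even and $i=0,1$, we claim that
$$\langle\sigma_A\sigma_u\sigma_v\rangle^i=\langle\sigma_A\rangle^i\langle\sigma_u\sigma_v\rangle^i+o(1). \tag{11}$$
For $i=1$, this is tail triviality. For $i=0$, fix a ball $\Lambda$ containing $A$. By Lemma 5(b), outside an event of probability $o(1)$, the points $u,v$ do not lie in distinct clusters of $\omega\setminus\Lambda$ that both touch $\Lambda$. Then every cluster meets $A\triangle\{u,v\}$ evenly exactly when every cluster meets $A$ evenly and $u\leftrightarrow v$ in $\omega\setminus\Lambda$. Tail triviality of $\phi^0$ proves (11) on letting $\Lambda$ grow.

By (7) and (11), $\mathbb E_{uv}F=c(u,v)\mathbb EF+o(1)$ for every local $F$. If $F$ depends only on $(\Omega,D)$, the left side equals $\mathbb E[F;u\leftrightarrow v]$. Approximating $\mathsf B_e$ by local events of this kind gives
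$$\mathbb P(\mathsf B_e,\ u\leftrightarrow v)=c(u,v)\mathbb P(\mathsf B_e)+o(1).$$
Taking $F=s_e$ and using (10) gives the same expression for $\mathbb E_{uv}s_e$.

Switching along a path from $u$ to $v$ reverses $s_e$ at a bridge exactly when that bridge separates $u$ from $v$. Therefore
$$\mathbb E_{uv}s_e=\mathbb P(\mathsf B_e,\ u\leftrightarrow v)-2\,\mathbb P(\mathsf B_e,\ u\text{ and }v\text{ lie on opposite sides of }e).$$
Comparing these formulas,
$$\mathbb P(\mathsf B_e,\ u\text{ and }v\text{ lie on opposite sides of }e)=o(1). \tag{12}$$

**Step 2: visible sides.** There are at most $2\Delta$ sides $K$ of bridges at the root, and the variables $Q^k(o,K)$ are bounded. By weak compactness in $L^2$ and Mazur's lemma, there are deterministic convex combinations $R_j$ of $\{Q^k:k\ge j\}$ such that all the $R_j(o,K)$ converge almost surely. The same then holds at every vertex.

Call a vertex set $K$ *visible* if $\limsup_jR_j(w,K)>0$. By (1), this does not depend on $w$. Finite unions of invisible sets are invisible. Averaging (12) over $u,v\sim R_j(w,\cdot)$, with $w$ an endpoint of $e$, shows that on $\mathsf B_e$ at most one side is visible.

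Let $B^*$ be the set of edges $e$ for which $\mathsf B_e$ holds and the cluster of $e$ is visible. We show that $\mathbb P(\mathsf B_e)>0$ implies $\mathbb P(e\in B^*)>0$.

Put $\theta(v)=\phi^0(v\leftrightarrow\infty)>0$. By FKG and uniqueness of the infinite cluster, $c(u,v)\ge\theta(u)^2\theta(v)^2$. Along a subsequence, $R_j\theta^2$ converges almost surely to a root-independent $\bar\theta>0$. Choose a sufficiently distant $u$ with $\theta(u)^2\ge\bar\theta/2$, and write $C_u$ for its cluster in $\Omega$. Step 1 gives
$$\liminf_j\mathbb E[R_j(o,C_u);\mathsf B_e]\ge\bar\theta^2\,\mathbb P(\mathsf B_e)/4>0.$$
So with positive probability, $\mathsf B_e$ holds and $C_u$ is visible. If $C_u$ is not the cluster of $e$, insert a shortest path between them into $\xi$. This preserves $\mathsf B_e$ and puts $e$ in $B^*$.

**Step 3: $B^*$ is empty.** Each $e\in B^*$ has exactly one invisible side $K(e)$, which is infinite. Two such sides in one cluster are nested or disjoint, since otherwise they would cover a visible cluster.

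Call $f$ a *child* of $e$ if $K(f)$ is maximal among the sides strictly contained in $K(e)$. Each edge has at most one parent. The sets
$$U(e)=K(e)\setminus\bigcup_{f\text{ child of }e}K(f)$$
are disjoint. They are finite, since their vertices can send mass to $e$. Hence each edge has a child. Transporting mass from children to parents now shows that each edge has exactly one child and exactly one parent.

A cluster meeting $B^*$ is therefore the union of a two-way infinite chain of sets $U(e)$. For $w\in U(e)$, put $K_w=K(e)$. Any two vertices $v,w$ of the cluster satisfy $v\in K_w$ or $w\in K_v$. Since $R_j$ is symmetric, mass transport gives
$$\mathbb E[R_j(o,C_o);\ C_o\text{ meets }B^*]\le2\,\mathbb E[R_j(o,K_o);\ C_o\text{ meets }B^*]\longrightarrow0,$$
where the expectations include the graph. But $R_j(o,C_o)$ has a positive limit whenever $o$ is an endpoint of $B^*$. Thus $B^*$ is empty, and Step 2 completes this case.

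#### 4.7.4 Case 3: $\phi^0$ has no infinite cluster

If $\phi^1$ has none either, we are done by (F1). Let $\mathcal X$ be the event that, on $G$, the measure $\phi^1$ has an infinite cluster and $\phi^0$ does not. We use the finite graphs $G_k$ to show that $\mathcal X$ is null. The next lemma, in which subscripts denote the edge parameter, is proved in the appendix.

**Lemma 6.** *If $\phi^1_q$ has an infinite cluster, then so does $\phi^0_{q'}$ for every $q'>q$.*

On $\mathcal X$, the measure $\lambda^0$ has only finite clusters, so (9) and (10) apply. We first exclude necklaces of $\Omega$. By Lemma 4(a) and positive semidefiniteness of $Q$,
$$\Pr(\mathcal X,\ o\text{ lies in a necklace})^2\le\mathbb E\Big[1_{\mathcal X}\sum_vQ^j(o,v)\,c(o,v)\Big].$$
The right side tends to zero because $c(o,v)\le\phi^0(o\leftrightarrow v)$. By Lemma 4(b), it remains to show that every removable set of bridges in $D$, given by a rule in $(\Omega,D)$, is empty on $\mathcal X$.

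Pass to a subsequence along which the random-cluster measures on $G_k$ converge for every rational parameter $q$. Their limits are wired states, by Lemma 2. On $\mathcal X$, Lemma 6 and Cases 1 and 2 identify the limit as $\phi^1_q$ when $q>p$. Lemma 6 and (F1) identify it as $\phi^0_q$ when $q<p$.

Take rational $q_-<p<q_+$, with loop parameters $x_-<x<x_+$, and put $\tau=\log(x_+/x_-)$. On $G_k$, let $\ell$ and $\ell'$ be independent loop models with parameters $x_-$ and $x_+$. Form $\Omega$ with $\xi$ of density $x^2$ as before. By (8), given $(\Omega,D)$, the set $\ell$ ranges over the even subsets of $\Omega$ with weight
$$(x_-/x)^{|\ell|}(x_+/x)^{|\ell\triangle D|}.$$
Its divergence from the uniform law is at most $m\tau$.

Let $S\subseteq D$ be given by a local rule in $(\Omega,D)$. Under the uniform law, the edges supplied by (∗) belong to $\ell$ independently with probability $1/2$. Since $s_e=1-2\cdot1_{e\in\ell}$ on $D$, (F4) gives
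$$\mathbb E\sum_{e\in S^{[L]}}s_e\le\frac nL+m\sqrt{2\tau}.$$
In the local limit, this becomes
$$\frac12\,\mathbb E\sum_{e\ni o}s_e1\{e\in S^{[L]}\}\le\frac1L+\Delta\sqrt\tau. \tag{13}$$
By approximation, (13) holds for every rule $S\subseteq D$ in $(\Omega,D)$.

Apply it to a local rule on $\mathcal X$, with $S$ empty off $\mathcal X$, and let $q_-\uparrow p$ and $q_+\downarrow p$. By (F1), the two loop laws converge on $\mathcal X$ to $\lambda^0$ and $\lambda^1$. So (13) holds under $\mathbb P$ with $\tau=0$. A second approximation extends it to all such rules supported on $\mathcal X$.

For a removable set of bridges in $D$, we have $S^{[L]}=S$ and $s_e=1$ on $S$. Its density is at most $1/L$ for every $L$, so it is empty. By (10), $\phi^0=\phi^1$ on $\mathcal X$, which forces $\mathcal X$ to be null. This proves Proposition 1. ∎

## 5 Discussion

For the Ising ferromagnet, the number of Swendsen–Wang steps needed to estimate an even local average to fixed accuracy depends only on the degree bound and the range of the function. Critical slowing down can affect how this number grows as the accuracy improves, but it cannot make the number grow with the graph.

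The proof gives no rate in $\epsilon$. It would be valuable to know whether $T(\Delta,\epsilon)$ can be taken polynomial in $1/\epsilon$, and whether the degree bound can be removed. Our results also concern spatial averages, and they leave open the corresponding question for a single prescribed edge.

## Appendix A. Proof of Lemma 6

Let $\mu=\phi^1_q(o\leftrightarrow\infty)>0$. Let $\Lambda$ be a ball around $o$, and put
$$g(t)=\phi^0_{\Lambda,t}(o\leftrightarrow\partial\Lambda),\qquad t\in[q,q'].$$
The derivative $g'(t)$ equals $1/(t(1-t))$ times the sum over $e$ of the covariances between this event and $\{e\in\omega\}$. By monotonicity, each covariance is at least $\phi^0_{\Lambda,t}(e\in\omega)$ times the probability that $e$ is closed and pivotal.

Let $S$ be the set of vertices of $\Lambda$ not connected to $\partial\Lambda$. Given $S$, the configuration inside it has free boundary conditions. So, for some $c>0$ independent of $\Lambda$,
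$$g'(t)\ge c\,\mathbb E\Big[1_{o\in S}\sum_{ab:\ a\in S,\ b\notin S}\langle\sigma_o\sigma_a\rangle^0_{S,t}\Big].$$

By the GHS inequality [14], magnetization is concave in the strength of a nonnegative boundary field. Writing $\beta_t$ for the inverse temperature at parameter $t$, every finite $S\ni o$ therefore satisfies
$$\mu\le\langle\sigma_o\rangle^1_{S,t}\le\beta_t\sum_{ab:\ a\in S,\ b\notin S}\langle\sigma_o\sigma_a\rangle^0_{S,t}.$$
Hence $g'\ge c'\mu(1-g)$, and $g(q')\ge1-e^{-c'\mu(q'-q)}$ uniformly in $\Lambda$. Since $\phi^0_{q'}$ dominates $\phi^0_{\Lambda,q'}$ on $\Lambda$, it has an infinite cluster. ∎
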